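# Dimension-Free Error Bounds for Sparse Approximation of the Koopman Operator: Lorenz-96, Sharp Super-Polynomial Rates and Network Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) can converge super-polynomially for analytic systems of fixed dimension, and its $\ell_1$-regularized variant needs few samples when the Koopman matrix is compressible. We ask whether super-polynomial convergence survives as the dimension tends to infinity. For the Lorenz-96 model it does, but barely. Uniformly in the dimension, the best $s$-term Legendre or Chebyshev approximation of an evolved coordinate has error at most $s^{-(1/2+o(1))\log\log s/\log\log\log s}$. The constant $1/2$ is sharp for almost every time step. LASSO-EDMD with Chebyshev sampling attains this rate, with a sample size logarithmic in the dimension and no knowledge of the coupling. The phenomenon is one-dimensional: on Cayley graphs, all bounded polynomial networks have super-polynomial rates if and only if the graph has linear growth.

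## 1 Introduction

The Koopman operator of a flow acts on observables by $\mathcal K^\tau[\varphi](x(0))=\varphi(x(\tau))$. EDMD [18] fits $\mathcal K^\tau[\phi_i]$, for chosen features $\phi_i$, in the span of an expansion dictionary. Fassler, Morris, Bramburger and Brugiapaglia [7] prove super-polynomial convergence of EDMD for holomorphic dynamics, with constants that depend on the dimension. They also bound the error of LASSO-EDMD by the best $s$-term errors of the Koopman matrix, and test the method on Lorenz-96 [12] with linear features. This raises a question. *How compressible is the Koopman matrix of Lorenz-96, and is the rate still super-polynomial when the ring is arbitrarily long?*

The Lorenz-96 vector field is exactly sparse and can be recovered by compressed sensing [14], but its time-$\tau$ flow couples all the variables. Dimension-free approximation theory [1, 2, 6] requires anisotropic holomorphy, in domains that grow with the index of the variable. Here we work with one fixed complex neighbourhood. Dictionaries on local clusters have recently been used to learn many-body dynamics [9].

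The closest results we know concern quantum spin systems. Evolved local observables are entire in time in one dimension [3], but need not be in two [5]. On bounded-degree graphs they can be computed at a cost polynomial in the inverse error [16]. These works do not determine best $s$-term rates. Moreover, a spin has finitely many independent observables, whereas our sharp rate depends on the polynomial degree needed at each site.

**Main Contributions:** Put
$$\omega(s)=\frac{\log s\,\log\log s}{\log\log\log s}.$$
Theorem 1 gives the rate $\exp(-(\frac12-o(1))\omega(s))$ for Lorenz-96, for every time step and uniformly in the dimension. Theorem 2 gives the matching lower bound for almost every time step. Theorem 3 turns both into finite-data bounds for LASSO-EDMD. Theorem 4 treats general coupling graphs and shows that on $\mathbb Z^2$ the rate can be only algebraic.

## 2 Convergence rates uniform in the dimension

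Fix $\beta>0$ and $F\in\mathbb R$. For $d\ge4$ consider
$$\dot x_i=\beta(x_{i+1}-x_{i-2})x_{i-1}-x_i+F,\qquad i\in\mathbb Z/d\mathbb Z,\tag{1}$$
with initial data in $\mathbb X=[-1,1]^d$. The standard model on any centred cube rescales to this form.

Let $\rho$ be the uniform or Chebyshev product probability measure, and let $\psi_\nu$ be the corresponding orthonormal tensor Legendre or Chebyshev polynomials. We write $|\nu|=\sum\nu_i$, and $\|\nu\|_0$ for the number of nonzero entries of $\nu$. The features are $\phi_i(x)=x_i$. By symmetry it suffices to study $f_d=\mathcal K^\tau[\phi_0]$. Define
$$e_s(f)=\inf\Big\{\Big\|f-\sum_{\nu\in S}c_\nu\psi_\nu\Big\|_{L^2_\rho}:\ |S|\le s,\ c_\nu\in\mathbb C\Big\}.$$

Constants $C,c>0$ may change from line to line. They and the $o(1)$ terms may depend on $\beta$, $F$ and the time step, but never on $d$. We repeatedly use that, for fixed $a>0$,
$$\log s\sim aR\log\log R\quad\Longrightarrow\quad\omega(s)\sim aR\log R.\tag{2}$$

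**Theorem 1 (Dimension-free super-polynomial rate).** *Let $\tau>0$. For all integers $R\ge3$ and $d\ge4$ there is a polynomial $P$ with*
$$\|f_d-P\|_{L^\infty(\mathbb X)}\le e^{CR}R^{-R}$$
*that is a combination of at most $e^{CR}(\log R)^{2R}$ functions $\psi_\nu$, each with $|\nu|\le CR\log R$ and $\|\nu\|_0\le2R+1$. Consequently, as $s\to\infty$,*
$$\sup_{d\ge4}e_s(f_d)\le\exp\big(-(\tfrac12-o(1))\,\omega(s)\big).$$

*Proof.* We solve (1) on the infinite chain, in $\ell^\infty(\mathbb Z)$, and denote the flow by $X(t,z)$. Solutions on the ring are the $d$-periodic solutions on the chain. Fix $T\ge\tau$.

**Step 1: Uniform bounds and holomorphy.** Choose $\kappa\in(0,1]$ so small that $M_0=\sqrt{7(1+F^2)/\kappa}$ satisfies $8\beta\kappa M_0\le1$. Take initial data in $[-1,1]^{\mathbb Z}$, fix $j$, and put $w_i=e^{-\kappa|i-j|}$ and $E=\sum w_ix_i^2$. Then $\sum w_i\le3/\kappa$ and $|w_i-w_{i+1}|\le2\kappa\sqrt{w_iw_{i+1}}$. Hence
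$$\dot E=2\beta\sum_i(w_i-w_{i+1})x_{i-1}x_ix_{i+1}-2E+2F\sum_iw_ix_i\le(4\beta\kappa\|x\|_\infty-1)E+\frac{3F^2}{\kappa}.$$
As long as $\|x\|_\infty\le M_0$, this gives $x_j^2\le E\le\max(3,6F^2)/\kappa\le\frac67M_0^2$ for every $j$. By continuity, the solution is global and bounded by $M_0$.

Let $U$ and $\Omega$ be the open complex $\delta$-neighbourhoods of $[-1,1]$ and $[0,T]$. The vector field is a polynomial map of complex $\ell^\infty$, bounded and Lipschitz on balls. For small $\delta$, Grönwall's inequality and Cauchy's existence theorem therefore extend $X$ to $\Omega\times U^{\mathbb Z}$, with $\|X\|_\infty\le M:=M_0+2$. The extension is holomorphic in $t$ and in any finite set of coordinates.

**Step 2: Propagation to the left and to the right.** For $a,b\in\mathbb N_0\cup\{\infty\}$ let $f_{a,b}(t,z)=X_0(t,z\mathbf 1_{[-a,b]})$. Put $f=f_{\infty,\infty}$ and $\Delta_{a,b}=f-f_{a,\infty}-f_{\infty,b}+f_{a,b}$. We claim the following bounds of Lieb–Robinson type [11], on $\Omega\times U^{\mathbb Z}$, for finite $a,b$ and all $R\ge1$:
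$$|f-f_{a,\infty}|\le e^{CR}R^{-a/2},\qquad|f-f_{\infty,b}|\le e^{CR}R^{-b},\qquad|\Delta_{a,b}|\le e^{CR}R^{-a/2-b}.\tag{3}$$

Write $I_i=\{i-2,\dots,i+1\}$. Call $g:\mathbb Z\to[0,\infty)$ admissible if $g(j)\ge g(i)-1$ whenever $j\in I_i$. Suppose that $g$ is admissible and that a bounded function $y$, defined on the segment from $0$ to $t\in\Omega$, satisfies
$$|y_i(0)|\le\eta R^{-g(i)},\qquad|\dot y_i|\le C\max_{j\in I_i}|y_j|+\eta R^{-g(i)}.$$
Apply Grönwall's inequality to $\sup_iR^{\min(g(i),k)}|y_i|$ and let $k\to\infty$. This gives
$$|y_i|\le\eta e^{CR}R^{-g(i)}.\tag{4}$$

The functions $g_1(i)=(i+a)_+/2$ and $g_2(i)=(b-i)_+$ are admissible. So is their sum, because $g_1$ decreases only to the left and $g_2$ only to the right.

Let $x$, $x+u$, $x+v$ and $x+u+v+y$ be the solutions starting from $z$ restricted to $[-a,b]$, $(-\infty,b]$, $[-a,\infty)$ and $\mathbb Z$, respectively. Then (4) applies to $u$ and $u+y$ with $g_1$, and to $v$ and $v+y$ with $g_2$. This proves the first two bounds. Since the field is quadratic,
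$$|\dot y_i|\le C\max_{I_i}|y_j|+C\max_{I_i}|u_j|\max_{I_i}|v_j|\le C\max_{I_i}|y_j|+e^{CR}R^{-g_1(i)-g_2(i)}.$$
As $y(0)=0$ and $y_0=\Delta_{a,b}$, the third bound follows from (4).

**Step 3: Reduction to $2R+1$ variables.** As in the combination technique for sparse grids, set
$$G=\sum_{b=0}^Rf_{2(R-b),b}-\sum_{b=1}^Rf_{2(R-b),b-1}.$$
Substitute $f_{a,b}=\Delta_{a,b}-f+f_{a,\infty}+f_{\infty,b}$ and telescope. Then $G-f$ equals $(f_{2R,\infty}-f)+(f_{\infty,R}-f)$ plus a signed sum of $2R+1$ terms $\Delta_{a,b}$ with $a/2+b\ge R-1$. Thus $|G-f|\le e^{CR}R^{-R}$. Each of the $q=2R+1$ summands of $G$ depends on at most $q$ variables.

**Step 4: Polynomial approximation.** Fix a closed Bernstein ellipse in $U$, with parameter $r>1$. By Cauchy's estimate, the coefficient of the Chebyshev product $\prod T_{\nu_i}$ in a summand of $G$ is at most $2^qMr^{-|\nu|}$. Truncating at total degree $p$ therefore costs at most
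$$2^qMr^{-p/2}(1-r^{-1/2})^{-q}.$$
This is at most $e^{CR}R^{-R}$ for $p=\lceil2R\log R/\log r\rceil$.

After restriction to $d$-periodic data, each truncation is still a polynomial of degree at most $p$ in at most $q$ variables. Their signed sum $P$ uses at most
$$q\binom{p+q}{q}\le q\Big(\frac{e(p+q)}q\Big)^q\le e^{CR}(\log R)^{2R}$$
basis functions. Taking the largest $R$ for which the last expression is at most $s$, and using (2), gives the final assertion. $\square$

## 3 Sharpness of the rate

The two quadratic terms of (1) have opposite signs, so a lower bound must rule out cancellation. We first isolate many Taylor coefficients in which none occurs, and then carry the information to positive times.

**Theorem 2 (Matching lower bound).** *For almost every $\tau>0$, as $s\to\infty$,*
$$\inf_{d\ge\log s}e_s(f_d)\ge\exp\big(-(\tfrac12+o(1))\,\omega(s)\big).$$

The proof needs two lemmas. The first uses the golden-ratio weight from Conway's solitaire army [4]. Let $Q=\sum_{i\in\mathbb Z}(x_{i+1}-x_{i-2})x_{i-1}\partial_i$.

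**Lemma 1.** *Let $D\ge2$ and $R\ge D^2$ be integers. There is a set $\mathcal N$ of $D^{(2D^2-D-1)\lfloor R/D^2\rfloor}$ multi-indices supported in $[-2R-2,0]$ with the following properties. Each $\nu\in\mathcal N$ has $\nu_{-2R}\ge1$ and $k:=|\nu|-1\le5RD$, and the coefficient of $x^\nu$ in $Q^kx_0/k!$ has modulus at least $R^{-R}e^{-CRD\log D}$.*

*Proof.* Write $Q=Q_1-Q_2$, where $Q_1=\sum x_{i+1}x_{i-1}\partial_i$ and $Q_2=\sum x_{i-2}x_{i-1}\partial_i$. Give $x^\nu$ the weight $\sum\nu_i\gamma^i$, with $\gamma=(1+\sqrt5)/2$. Since $\gamma^{i-2}+\gamma^{i-1}=\gamma^i$, the operator $Q_2$ preserves weight, while $Q_1$ strictly increases it. The weight-one part of $Q^kx_0$ is therefore $(-Q_2)^kx_0$, and it suffices to treat $Q_2$.

Put $y_j=x_{-j}$. The formal power series $Y_j=e^{tQ_2}y_j$ have nonnegative coefficients. Since $Q_2$ is a derivation, they satisfy
$$Y_j=y_j+\int_0^tY_{j+1}Y_{j+2}.\tag{5}$$
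A *split at $j$* replaces one factor $y_j$ of a monomial by $y_{j+1}y_{j+2}$. A *profile* is an integer sequence $(b_j)_{0\le j<2D^2}$ with
$$b_0=1,\qquad b_j=j\quad(1\le j\le D),\qquad D\le b_j\le2D-1\quad(j>D).$$
There are $D^{2D^2-D-1}$ profiles. Each has $|b|=\sum b_j\le4D^3$ and satisfies $b_j\le b_{j-1}+b_{j-2}$ for $j\ge1$, where $b_{-1}=0$.

Starting from $y_i$, we can therefore perform $b_j$ splits at $i+j$, successively for $j=0,1,\dots$. The resulting monomial has a positive integer coefficient in $Q_2^{|b|}y_i$. It gives a term of $Y_i$ of order $t^{|b|}$, with coefficient at least $1/|b|!\ge(4D^3)^{-4D^3}$.

Let $J=\lfloor R/D^2\rfloor$. For each $r\in\{0,D^2,\dots,(J-1)D^2\}$ choose a profile and select the corresponding term of $Y_{2r+1}$. For the other $r\in\{0,\dots,R-1\}$ select the term $y_{2r+1}$. Start from the term $y_{2R}$ of $Y_{2R}$, and apply (5) at $j=2R-2,2R-4,\dots,0$, using the selected terms.

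We obtain a term $t^kx^\nu$ of $Y_0$ with $\nu_{-2R}\ge1$ and $k=|\nu|-1\le R+4D^3J\le5RD$. Each of the $R$ integrations divides by at most $k$. The coefficient is thus at least $(5RD)^{-R}(4D^3)^{-4RD}$, as required.

All splits occur in $[0,2R]$, which gives the support condition. If $a_j$ is the total number of splits at $j$, then
$$\sum_j\nu_{-j}\zeta^j=1+(\zeta^2+\zeta-1)\sum_ja_j\zeta^j.$$
Hence $\nu$ determines $(a_j)$. The profiles occupy disjoint intervals, so different choices give different $\nu$. $\square$

**Lemma 2.** *Let $g$ be holomorphic on $\Omega$ with $|g|\le1$, and let $A\ge1$. Suppose that a Taylor coefficient of $g$ at $0$, of order at most $A$, has modulus at least $e^{-A}$. Then, with $C=C(T,\delta)$,*
$$\big|\{t\in[0,T]:|g(t)|<e^{-CuA}\}\big|\le Ce^{-u}\qquad(u\ge1).$$

*Proof.* We use Cartan's estimate [10, Ch. I, Theorem 11] in the following form. Suppose $g$ is holomorphic with $|g|\le1$ on $|t-t_*|\le2er$, that $g(t_*)\ne0$, and that $0<\eta<1$. Then $|g(t)|\ge|g(t_*)|^{3+\log(3e/(2\eta))}$ on $|t-t_*|\le r$, outside discs whose radii sum to at most $4\eta r$.

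Take $r=\delta/8$. Cauchy's inequality gives a point $t_0$ with $|t_0|\le r/4$ and $|g(t_0)|\ge e^{-CA}$. Repeated use of Cartan's estimate with $\eta=1/32$ gives points $t_j$, for $0\le j\le4T/r$, with $|t_j-jr/4|\le r/4$ and $|g(t_j)|\ge e^{-CA}$. The discs of radius $r$ about these points cover $[0,T]$. Apply the estimate in each of them with $\eta=e^{-u}$. $\square$

*Proof of Theorem 2.* Fix $T$. For large $R$ take $D=\lfloor\log R/(\log\log R)^4\rfloor$ in Lemma 1, so that $\log|\mathcal N|\sim2R\log\log R$. Put $h=f_{4R,4R}$. For $\nu\in\mathcal N$ let $c_\nu(t)=\int h(t,\cdot)\psi_\nu\,d\rho$, which is holomorphic on $\Omega$.

**Step 1: An upper bound in complex time.** Since $\nu_{-2R}\ge1$, the function $\psi_\nu$ is orthogonal to $f_{2R-1,4R}$. The first bound in (3), applied to truncated data, gives $|c_\nu|\le e^{C_0R}R^{-R}$ on $\Omega$ for some constant $C_0$.

**Step 2: A Taylor coefficient of nearly the same size.** Let $\mathcal L$ be the Lie derivative of the chain and let $k=|\nu|-1$. Then $\partial_t^kh(0,\cdot)$ is $\mathcal L^kx_0$ with the variables outside $[-4R,4R]$ set to zero. Moreover, $\mathcal L^kx_0-\beta^kQ^kx_0$ has degree at most $k$.

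The function $\psi_\nu$ is orthogonal to every monomial of degree at most $k+1$ other than $x^\nu$. Also $\int x^\nu\psi_\nu\,d\rho\ge2^{-|\nu|}$, because in both families the univariate $\psi_j$ has leading coefficient at most $2^j$. By Lemma 1,
$$|c_\nu^{(k)}(0)|/k!\ge R^{-R}e^{-CRD\log D}.$$
So Lemma 2 applies to $g=e^{-C_0R}R^Rc_\nu$, with
$$A=CRD\log D\le\frac{CR\log R}{(\log\log R)^3}.$$

**Step 3: Almost every time.** Take $u=(\log\log R)^2$. For each $\nu\in\mathcal N$, the bound
$$|c_\nu(\tau)|\ge\exp\Big(-R\log R-\frac{CR\log R}{\log\log R}\Big)\tag{6}$$
fails on a subset of $[0,T]$ of measure at most $Ce^{-u}$. By Markov's inequality, (6) holds for at least half of $\mathcal N$ outside a set of times of measure at most $2Ce^{-u}$.

Along $R_j=\lceil e^{\sqrt j}\rceil$ we have $u\ge(\log j)^2/4$, so these measures are summable. By the Borel–Cantelli lemma, for almost every $\tau\in[0,T]$ and all large $j$, at least half of $\mathcal N$ satisfies (6) with $R=R_j$.

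**Step 4: Conclusion.** Fix such a $\tau$. Given a large $s$, take the first $R=R_j$ with $|\mathcal N|/2>s$. Since $R_{j+1}/R_j\to1$, we have $\log s\sim2R\log\log R$. If $d\ge\log s$, then $d>8R$, so the sites $-4R,\dots,4R$ are distinct on the ring. By (3), $\|f_d-h(\tau,\cdot)\|_\infty\le e^{CR}R^{-2R}$.

Any $s$-term expansion omits an index satisfying (6). Therefore
$$e_s(f_d)\ge e^{-(1+o(1))R\log R}-e^{CR}R^{-2R}.$$
Now use (2), and let $T$ range over the positive integers. $\square$

The two proofs explain the form of the rate. Accuracy $R^{-R}$ requires about $2R$ variables, because influence in (1) travels up to two sites per interaction. Each variable is needed up to degree about $\log R$.

## 4 Recovery from logarithmically many samples

Draw $x^{(1)},\dots,x^{(n)}$ independently from $\rho$. For a finite index set $\Lambda$ put $\Psi_n=(\psi_\nu(x^{(j)}))_{\nu\in\Lambda,\,j\le n}$ and $\Phi_n^\tau=(\mathcal K^\tau[\phi_i](x^{(j)}))_{i,j}$. LASSO-EDMD [7] solves
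$$\min_K\ \|\Phi_n^\tau-K\Psi_n\|_F^2+\lambda\sum_{i,\nu}|K_{i\nu}|\tag{7}$$
and returns $\widehat{\mathcal K}[\phi_i]=\sum_\nu K_{i\nu}\psi_\nu$.

Let $\vartheta=1/2$ in the Chebyshev case and $\vartheta=1/4$ in the Legendre case. For $0<\epsilon<1$ put $N=n/\log(d/\epsilon)$. Let $R$ be the largest integer with $\big(\log R\,(\log\log R)^2\big)^{R/\vartheta}\le N$, and choose
$$\Lambda=\{\nu:\ \|\nu\|_0\le2R+1,\ |\nu|\le R\log R\log\log R\},\qquad\lambda=nR^{-R}.\tag{8}$$
These choices use neither $\beta,F,\tau$ nor the order of the variables around the ring.

**Theorem 3 (Finite-data rate for LASSO-EDMD).**

*(i) Let $\tau>0$ and use (8). As $N\to\infty$, uniformly in $d$ and $\epsilon$, with probability at least $1-\epsilon$ every solution of (7) satisfies*
$$\max_i\|\widehat{\mathcal K}[\phi_i]-\mathcal K^\tau[\phi_i]\|_{L^\infty(\mathbb X)}\le\exp\big(-(\vartheta-o(1))\,\omega(N)\big).$$

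*(ii) For almost every $\tau$ the following holds as $n\to\infty$, uniformly in $d\ge\log n$. Almost surely, for every finite $\Lambda$, every $\lambda>0$ and every solution of (7),*
$$\min_i\|\widehat{\mathcal K}[\phi_i]-\mathcal K^\tau[\phi_i]\|_{L^2_\rho}\ge\exp\big(-(\tfrac12+o(1))\,\omega(n)\big).$$

*Proof.* Put $A=n^{-1/2}\Psi_n^{\mathsf T}$ and $\mu=\lambda/n$. Each row $\hat c$ of a solution minimizes $\|Az-b\|_2^2+\mu\|z\|_1$, where $b$ is the corresponding row of $n^{-1/2}\Phi_n^\tau$.

(i) For large $N$, the polynomial $P$ of Theorem 1 and its translates lie in the span of the dictionary. They are $s$-sparse with $s\le e^{CR}(\log R)^{2R}$. Put $\ell=\log R\log\log R$, $m=|\Lambda|$ and $B=\max_\Lambda\|\psi_\nu\|_\infty$.

In the Chebyshev case $B^2\le2^{2R+1}$. In the Legendre case $B^2=\max_\Lambda\prod(2\nu_i+1)\le(1+\ell)^{2R+1}$, by the arithmetic–geometric mean inequality. In both cases
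$$B^2s\le e^{CR}\ell^{R/\vartheta},\qquad m\le\big(d(R\ell+1)\big)^{2R+1}.$$

By [2, Theorem 6.15], if $n\ge CB^2s\log^2(2B^2s)\log(2m/\epsilon)$, then with probability at least $1-\epsilon$ the matrix $A$ has restricted isometry constant of order $2s$ at most $1/3$. Our choice of $R$ meets this condition for large $N$, since $(\log\log R)^{R}$ dominates $e^{CR}$. By [8, Theorem 6.13], this restricted isometry property implies
$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1+2\sqrt s\,\|Av\|_2\qquad\text{for all }v\text{ and }|S|\le s.\tag{9}$$

Let $c$ be the coefficient vector of the appropriate translate of $P$, with support $S$. Then $\|Ac-b\|_2\le\eta:=e^{CR}R^{-R}$. Put $v=\hat c-c$ and $r=\|A\hat c-b\|_2$. Minimality and (9) give
$$r^2+\mu\|v_{S^c}\|_1\le\eta^2+\mu\|v_S\|_1\le\eta^2+\tfrac\mu2\|v_{S^c}\|_1+2\mu\sqrt s\,(r+\eta).$$
Hence $r^2+\mu\|v_{S^c}\|_1\le4\eta^2+6\mu^2s$. Using (9) again, with $\mu=R^{-R}$, we get $\|v\|_1\le se^{CR}R^{-R}$. The uniform error is at most
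$$\eta+B\|v\|_1\le e^{-(1-o(1))R\log R}.$$
Finally $\log N\sim\vartheta^{-1}R\log\log R$, and (2) applies.

(ii) By Theorem 2 it suffices to show that, almost surely, every row has at most $n$ nonzero entries. This is the general position argument of [15]. Minimizers are real, since taking the real part of a nonreal vector lowers the objective.

Suppose $\hat c$ is nonzero at $\nu_0,\dots,\nu_n$, with signs $\sigma_j$ and corresponding columns $a_j$ of $A$. Optimality gives $\sigma_j\langle a_j,b-A\hat c\rangle=\mu/2$ for all $j$. So the residual is nonzero and orthogonal to the $n$ vectors $\sigma_ja_j-\sigma_0a_0$. These vectors sample $n$ linearly independent polynomials, so their determinant is a nonzero polynomial in the sample points. It vanishes with probability zero, and there are only countably many choices of indices and signs. $\square$

For Chebyshev sampling the two bounds match. With $\epsilon$ fixed and $\log n\le d\le\exp(n^{o(1)})$, for almost every $\tau$ the error is
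$$n^{-(1/2+o(1))\log\log n/\log\log\log n}$$
with probability at least $1-\epsilon$. The lower bound also applies to least-squares EDMD with any $n$ or fewer of the $\psi_\nu$, even if they are chosen with full knowledge of the system.

## 5 Dependence on the coupling graph

Let $\Gamma$ be a connected graph with finite or countable vertex set $V$ and bounded degree. Write $\mathcal B(v,r)$ for its balls. A *bounded polynomial network* is a system $\dot x_v=P_v(x)$ with two properties:

- Each $P_v$ is a polynomial in the variables of $\mathcal B(v,1)$, with degree and coefficients bounded uniformly in $v$.
- Solutions starting in $[-1,1]^V$ are uniformly bounded in $\ell^\infty$ on $[0,\tau]$.

An example, for every $\tau$, is the susceptible–infected (SI) epidemic model
$$\dot y_v=-y_v\sum_{w\sim v}(1-y_w),\qquad y_v=\frac{1+x_v}2\in[0,1].\tag{10}$$
Fix $o\in V$ and put $f=\mathcal K^\tau[\phi_o]$. Constants now depend only on $\tau$, the bounds just listed and the growth constants below.

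**Theorem 4 (Growth of the graph and convergence rate).**

*(i) Every bounded polynomial network satisfies $e_s(f)\le Cs^{-c}$.*

*(ii) If $|\mathcal B(o,r)|\le C_1r$ for all $r\ge1$, then $e_s(f)\le e^{-c\,\omega(s)}$ for large $s$.*

*(iii) Suppose $|\mathcal B(v,r)|\ge c_1r^{1+\alpha}$ for all $v$ and $r\ge1$, with $c_1,\alpha>0$. Then for every $\tau>0$ the model (10) satisfies $e_s(f)\ge cs^{-C}$. This remains true for the tensor products of any univariate orthonormal basis containing the constant $1$.*

*Proof.* The holomorphic extension in Step 1 of Theorem 1 carries over, with $T=\tau$.

(i) We follow the continuation argument of Wild and Alhambra [16]. Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi(\zeta)=\tau$. The degree-$k$ Taylor polynomial of $X_o(\chi(\cdot),x)$, evaluated at $\zeta$, approximates $f$ uniformly within $C|\zeta|^k$. It is a linear combination of the $\mathcal L^jx_o$ with $j\le k$.

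By induction, each monomial that occurs has degree at most $Ck$, and its variables lie in a connected set of at most $Ck$ vertices containing $o$. There are at most $e^{Ck}$ such sets, since each is the range of a walk from $o$ of length at most $2Ck$. Each set supports at most $e^{Ck}$ multi-indices of degree at most $Ck$. So $e^{Ck}$ terms give error $C|\zeta|^k$, which proves (i).

(ii) Use the argument for (4) with $g(v)=(R-\operatorname{dist}(o,v))_+$. Setting the data outside $\mathcal B(o,R)$ to zero then changes $f$ by at most $e^{CR}R^{-R}$. At most $C_1R$ variables remain. Step 4 of Theorem 1 reaches the same accuracy with $e^{CR\log\log R}$ terms for large $R$, and (2) applies.

(iii) For a finite tree $\mathcal T$ rooted at $o$, give the nonroot vertices independent uniform labels in $(0,1)$. Let $\pi(\mathcal T)$ be the probability that the labels increase along every path from the root.

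**Step 1: A tree that can grow quickly.** Let $r\ge1$, $\mathcal B=\mathcal B(o,r)$ and $k=|\mathcal B|$. We construct a spanning tree of $\mathcal B$ with $\pi(\mathcal T)\ge e^{-Ck}$. Trees satisfying this bound were found in $\mathbb Z^2$, along a sparse sequence of sizes, by Bouch [5, Theorem 6.1].

Use the metric of the induced graph on $\mathcal B$. For an integer $t\le r$, each ball of radius $2t$ in this metric contains a full $\Gamma$-ball of radius $t$. To see this, move its centre $t$ steps towards $o$, stopping at $o$ if necessary.

Let $J$ be least with $2^J>r$. For $0\le j\le J$ let $V_j\ni o$ be a maximal subset of $\mathcal B$ with mutual distances at least $2^j$. Then $V_0=\mathcal B$ and $V_J=\{o\}$. For $3\le j<J$, the balls of radius $2^{j-2}$ about the points of $V_j$ are disjoint. The growth assumption therefore gives
$$|V_j|\le Ck2^{-(1+\alpha)j}\qquad(0\le j<J),$$
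the cases $j<3$ being trivial.

Start with $\mathcal T_J=\{o\}$. Given $\mathcal T_{j+1}\supset V_{j+1}$, assign to each vertex outside it a neighbour closer to it as parent. Form $\mathcal T_j$ by adding the points of $V_j$ and their ancestors. By maximality of $V_{j+1}$, the new vertices are at distance less than $2^{j+1}$ from $\mathcal T_{j+1}$. Their number is thus $n_j\le2^{j+1}|V_j|\le Ck2^{-\alpha j}$. Put $\mathcal T=\mathcal T_0$.

Divide $(2^{-j-1},2^{-j})$ into $2^{j+1}$ equal intervals. Require each vertex added at stage $j$, at distance $i$ from $\mathcal T_{j+1}$, to have its label in the $i$th interval. The labels then increase along paths, so
$$\pi(\mathcal T)\ge\prod_j4^{-(j+1)n_j}\ge e^{-Ck}.$$

**Step 2: Exponentially many such trees.** Suppose $\mathcal T$ has $L$ leaves. Its nonroot vertices split into $L$ paths directed away from the root, of sizes $k_1,\dots,k_L$. Hence
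$$e^{-Ck}\le\pi(\mathcal T)\le\prod_i\frac1{k_i!}\le\frac{L^{k-1}}{(k-1)!},$$
and so $L\ge ck$. Deleting any set of leaves does not decrease $\pi$. We obtain at least $2^{ck}$ distinct vertex sets $S\ni o$, each spanned by a tree with $\pi\ge e^{-Ck}$.

**Step 3: Each tree forces a term.** Start a branching process with one particle at $o$. Each particle stays in place and gives birth, at rate one, onto each neighbouring vertex. Let $Z_t(v)$ count the particles at $v$. The process does not explode, since the degree is bounded. Conditioning on the first birth shows that its generating functions solve (10). By uniqueness we obtain McKean's representation [13],
$$f(x)=2\,\mathbb E\prod_v\Big(\frac{1+x_v}2\Big)^{Z_\tau(v)}-1.$$

Fix a set $S$ from Step 2, and realize the births from its first particles by Poisson clocks on $[0,\tau]$. Require each parent-to-child clock of its tree to ring exactly once, in increasing order along paths. Require the other clocks at vertices of $S$ to stay silent. This shows that
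$$\mathbb P(Z_\tau=\mathbf 1_S)\ge e^{-\tau\sum_{v\in S}\deg v}\,\tau^{|S|-1}e^{-Ck}\ge e^{-C'k}.$$

Put $x^S=\prod_{v\in S}x_v$. In one variable, $\int x(1+x)^j\,d\rho\ge0$ for all $j$, and $\int x^2\,d\rho\ge1/3$. Every particle configuration thus contributes nonnegatively to $\langle f,x^S\rangle$, and
$$\langle f,x^S\rangle\ge6^{-|S|}\,\mathbb P(Z_\tau=\mathbf 1_S)\ge e^{-Ck}.$$

The function $x^S$ has norm at most one. It is orthogonal to every tensor basis function whose set of nonconstant factors differs from $S$. If $s<2^{ck}$, any $s$-term expansion is therefore orthogonal to one of the $x^S$, and its error is at least $e^{-Ck}$.

Choose the least $r$ with $2^{ck}>s$. Consecutive balls have comparable sizes, so $k\le C(1+\log s)$, and (iii) follows. $\square$

**Corollary 1.** *Let $\Gamma$ be a Cayley graph of an infinite finitely generated group, and let $\tau>0$. Then $e_s(f)$ decays faster than every power of $s$, for all bounded polynomial networks on $\Gamma$, if and only if $\Gamma$ has linear growth.*

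*Proof.* By [17], if $|\mathcal B(o,r)|-|\mathcal B(o,r-1)|\le r$ for some $r\ge1$, then the group is virtually cyclic and has linear growth. Otherwise $|\mathcal B(v,r)|\ge r^2/2$ for all $v$ and $r$. Apply Theorem 4(ii) or (iii). $\square$

The proof of (iii) uses only a subgraph with $O(\log s)$ vertices. The bound therefore also holds on square two-dimensional tori with $d\ge C\log s$ sites, for $s\ge2$. By the proof of Theorem 3(ii), no choice of $\Lambda$ and $\lambda$ makes LASSO-EDMD super-polynomial for (10) uniformly over these tori.

## 6 Discussion

Super-polynomial convergence of sparse EDMD persists in arbitrarily high dimension for Lorenz-96, at the rate $\exp(-(\frac12+o(1))\omega(s))$. Analyticity and local coupling alone guarantee only an algebraic rate. The improvement comes from the linear growth of the ring.

The results are asymptotic. The $o(1)$ terms decay very slowly, and (8) is not meant as practical tuning. The lower bounds concern dictionary expansions, so they do not restrict methods that identify the vector field and then integrate it.

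Three questions remain open. We do not know whether Theorem 2 holds for every $\tau>0$. For uniform sampling, Theorem 3 places the optimal constant for LASSO-EDMD between $1/4$ and $1/2$. Finally, our recovery guarantee uses independent samples from a product measure, and data from the attractor would require a different argument.
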